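# Random Counterexamples from a Partly Known Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin and Dohrn showed that any space of $n$ concepts can be learned with an expected $\log_2 n$ proper equivalence queries if counterexamples come from a distribution that the learner knows exactly. We determine how much of that knowledge is needed. At each query, the teacher secretly and adversarially picks a distribution from a known family. To every family we assign a *hiding number* $s$, and we show that its worst-case query complexity lies between $\Omega(\min(s,n))$ and $O(s\log n)$. If the distribution is known only within each of $r$ strata, then $r\log_2 n$ queries suffice; the case $r=1$ is the Angluin–Dohrn theorem. If only the ranking of the $m$ example probabilities is known, then $O(\log m\log n)$ queries suffice. For a fully known distribution we lower the bound $\log_2 n$ to a value that is exactly optimal whenever $n$ is a power of two.

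**Keywords:** Proper Equivalence Query, Random Counterexample, Unknown Distribution

## 1. Introduction

In learning with proper equivalence queries, a *teacher* holds a target row of a known $n\times m$ boolean matrix, whose rows are concepts and whose columns are examples. The *learner* proposes rows. A correct proposal is answered "yes", and an incorrect one is answered with a *counterexample*, a column in which it differs from the target. The target is identified once the learner hears "yes" or only one row is consistent with the answers.

An adversarial teacher can force $n-1$ queries. Angluin and Dohrn (2017, Theorem 21) proved that an expected $\log_2 n$ queries suffice if each counterexample is drawn from a fixed distribution $\pi$, conditioned on being a counterexample. Their learner must be given $\pi$.

Some knowledge of $\pi$ is indispensable. In the identity matrix, the counterexamples to hypothesis $h$ for target $t$ are column $t$, which reveals the target, and column $h$, which rules out only $h$. If column $t$ is far less probable than the others and the learner does not know this, it is reduced to exhaustive search.

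A learner may nevertheless have partial knowledge. It may know that test strings of equal length are equally likely, without knowing how the length is chosen. Or it may know only that simpler examples are at least as likely as more complex ones. We represent such knowledge by a family $\Pi$ of distributions, and we let the teacher choose from $\Pi$ anew, in secret, after seeing each query. Our results are as follows.

- **Every family.** The only obstacle to fast learning is a disguised identity matrix. If $s$ is the size of the largest one that $\Pi$ can hide, a deterministic learner uses $O(s\log n)$ expected queries on every concept space. On some concept space, every randomized learner needs $\Omega(\min(s,n))$ (Theorems 7 and 14).
- **Unknown stratum weights.** With $r$ strata, $r\log_2 n$ expected queries suffice (Theorem 14). For deterministic learners the order $r\log n$ cannot be improved (Theorem 20).
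- **Ranking only.** Knowing the order of the probabilities suffices for $O(\log m\log n)$ expected queries, which is within a factor $O(\log\log m)$ of optimal (Theorems 14 and 19).
- **Full knowledge.** In the original model, a randomized learner beats $\log_2 n$ for every $n\ge3$. The gain is only additive, but the new bound is the exact minimax value at powers of two (Theorem 16).

Section 2 reviews earlier work, and Section 3 gives definitions and the general lower bound. Section 4 proves that good queries exist, and Section 5 turns them into an algorithm. Section 6 treats a single distribution, Section 7 examines tightness, and Section 8 lists open problems.

## 2. Related work

For a known distribution, Bhatia (2021) gave simpler algorithms that use $O(\log n)$ queries. Chase, Freitag and Reyzin (2024) proved a bound of $2d$, where $d$ is the dimension introduced by Littlestone (1988). Braverman et al. (2026) extended the $O(d)$ bound to *symmetric* teachers, whose counterexample distribution is unchanged when hypothesis and target are exchanged. Their learner is constructed for the given teacher.

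Our teachers are neither known nor symmetric, so these results do not apply to them. Indeed, Theorem 18 shows that no bound in terms of $d$ alone holds even for two strata. We do not improve the bounds in terms of $d$ for known symmetric teachers.

For adversarial teachers, Angluin (1990) proved superpolynomial lower bounds for finite automata and other classes. Balcázar et al. (2002) characterized the number of queries, up to a factor of $\log n$, by the strong consistency dimension. They also studied query models with a distribution on the examples. Our general bounds have the same shape as their characterization, but our parameter measures the family of distributions rather than the concept space.

Several of our tools are borrowed. Multiplicative weights follow Littlestone and Warmuth (1994). The multipliers in Theorem 9 are the Hellinger tests for convex sets of Le Cam (1973) and Birgé (1984), and Lemma 6 uses a standard change of measure. Comparing rows by an additive score, so that shared columns cancel, appears in Bhatia (2021) and Braverman et al. (2026). Theorem 16 refines the minimax argument of the latter paper.

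## 3. Preliminaries

We define the model and the hiding number, give examples, and prove that a large hiding number prevents fast learning.

### 3.1. Definitions and notation

Write $[n]=\{0,\dots,n-1\}$, $\log$ for the base 2 logarithm, and $\ln$ for the natural logarithm.

**Definition 1** *A **concept space** is an $n\times m$ boolean matrix $C$ with distinct rows. For rows $h$ and $t$, let $\Delta(h,t)=\{k:C_{hk}\ne C_{tk}\}$.*

We allow repeated columns, because merging them could change what the learner knows about their probabilities.

**Definition 2** *A **family** $\Pi$ is a set of distributions on $[m]$ such that each column has positive probability under some member. For nonempty $D\subseteq[m]$, let $\mathcal P(D)$ be the closed convex hull of $\{\pi(\cdot\mid D):\pi\in\Pi,\ \pi(D)>0\}$. A **$\Pi$-teacher** with target $t$ answers a query $h\neq t$ by choosing $P\in\mathcal P(\Delta(h,t))$ and drawing the counterexample from $P$. The choice may depend on $t$, $h$ and the history, and is not disclosed.*

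A teacher with one fixed but unknown distribution in $\Pi$ is a special case. Conditioning a mixture gives a mixture of conditionals, and conditioning on an event of positive probability is continuous. Hence
$$P\in\mathcal P(D),\quad D'\subseteq D,\quad P(D')>0\quad\Longrightarrow\quad P(\cdot\mid D')\in\mathcal P(D').\tag{1}$$

The learner knows $C$ and $\Pi$. Its *cost* is the supremum, over targets and $\Pi$-teachers, of its expected number of queries. Let $T_\Pi(n)$ be the optimal cost of a deterministic learner on the worst concept space with at most $n$ rows. Define $R_\Pi(n)\le T_\Pi(n)$ likewise for randomized learners.

**Definition 3** *An **$r$-stratified family** is given by a positive distribution $\pi$ and a partition of $[m]$ into strata $X_0,\dots,X_{r-1}$. It consists of the distributions $\pi(\cdot\mid X_j)$ for nonempty $X_j$. An **$r$-ranked family** is given by a partition of $[m]$ into $r$ nonempty ordered chains. It consists of the uniform distributions on the nonempty initial segments of the chains.*

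In the first case, the teacher may weight the strata arbitrarily. In the second, $\mathcal P(D)$ consists of all distributions on $D$ that are nonincreasing along each chain. Thus a 1-ranked family describes a learner who knows only the order of the probabilities.

For distributions $P$ and $Q$, the affinity and the squared Hellinger distance are
$$\alpha(P,Q)=\sum_k\sqrt{P(k)Q(k)},\qquad H^2(P,Q)=1-\alpha(P,Q)=\frac12\sum_k\Big(\sqrt{P(k)}-\sqrt{Q(k)}\Big)^2 .$$
We use two elementary facts, the second of which follows from Cauchy–Schwarz:
$$P(k)\le 2Q(k)+2\Big(\sqrt{P(k)}-\sqrt{Q(k)}\Big)^2,\tag{2}$$
$$Q(D)\ge\alpha(P,Q)^2\quad\text{whenever }P(D)=1.\tag{3}$$

**Definition 4** *A **hidden identity** of size $s$ for $\Pi$ consists of disjoint nonempty sets $A_0,\dots,A_{s-1}\subseteq[m]$, distributions $Q_a$ on $[m]$, and distributions $P_{ab}\in\mathcal P(A_a\cup A_b)$ for $a\ne b$, such that*
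$$\sum_{b\ne a}H^2(P_{ab},Q_a)\le1\quad\text{for every }a\in[s].$$
*The **hiding number** $s(\Pi)$ is the largest size of a hidden identity.*

If the concepts are the sets $A_a$, the condition says that the answer to query $a$ looks like a sample from $Q_a$ for nearly every target. Clearly $1\le s(\Pi)\le m$, and deleting indices from a hidden identity leaves a hidden identity.

### 3.2. Two candidate distributions can be too many

The number of distributions in a family does not control its hiding number.

**Lemma 5** *(a) The family consisting of $\pi_0(k)\propto2^k$ and $\pi_1(k)\propto2^{-k}$ has hiding number $m$. (b) A 1-ranked family on $2^u-1$ columns has a hidden identity of size $u$.*

**Proof** We use the inequality $1-(1+z)^{-1/2}\le z/2$ for $z\ge0$.

For (a), let $A_a=\{a\}$ and let $Q_a$ be the point mass at $a$. Obtain $P_{ab}$ from whichever distribution prefers $a$ to $b$. Then $H^2(P_{ab},Q_a)\le2^{-|a-b|-1}$, and these terms sum to at most 1.

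For (b), cut the chain into consecutive blocks $A_0,\dots,A_{u-1}$ with $|A_a|=2^a$, and let $Q_a$ be uniform on $A_a$. For $b>a$ take $P_{ab}=Q_a$. For $b<a$ take $P_{ab}$ uniform on $A_a\cup A_b$, which gives $H^2(P_{ab},Q_a)\le2^{b-a-1}$. ■

### 3.3. A lower bound

**Lemma 6** *Fix a hidden identity of size $\sigma$. Let the target $b\in[\sigma]$ be uniform, and let each query $a\ne b$ be answered from $P_{ab}$. Any randomized learner that continues until it hears "yes" receives at least $\lfloor\sigma/64\rfloor/16$ counterexamples in expectation.*

**Proof** Let $\ell=\lfloor\sigma/64\rfloor$, and let $p$ be the probability that none of the first $\ell$ queries is answered "yes". It suffices to show that $p\ge1/16$.

Consider a null experiment of $\ell$ rounds in which $b$ is uniform, but every query $a$ is answered by a sample from $Q_a$. Where the learner is undefined, let it query 0. Write $h_i$ and $k_i$ for the queries and answers, and $\mathbb E_0$ for expectation in this experiment.

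Put $\delta(a,b)=H^2(P_{ab},Q_a)$ for $a\ne b$, and $\delta(a,a)=1$. Then $\sum_b\delta(a,b)\le2$. Since $b$ is independent of the null transcript, $U=\sum_{i\le\ell}\delta(h_i,b)$ has mean at most $2\ell/\sigma\le1/32$. So the event $F=\{U\le1/2\}$ fails with probability at most $1/16$.

Let $\tau$ be the largest $j\le\ell$ with $\sum_{i\le j}\delta(h_i,b)\le1/2$. Whether $i\le\tau$ is determined before $k_i$ is drawn, and $i\le\tau$ implies $h_i\ne b$. Define
$$\Lambda=\prod_{i\le\tau}\frac{P_{h_ib}(k_i)}{Q_{h_i}(k_i)},\qquad Z=\frac{\sqrt\Lambda}{\prod_{i\le\tau}(1-\delta(h_i,b))}.$$
Taking conditional expectations one round at a time gives $\mathbb E_0\Lambda\le1$ and $\mathbb E_0Z=1$. The denominator of $Z$ is at least $1/2$, so $Z\le2\sqrt\Lambda$.

On $F$ we have $\tau=\ell$, and $\Lambda$ is the likelihood ratio of a transcript with no "yes". Hence $\mathbb E_0[\Lambda\mathbf 1_F]\le p$. By Cauchy–Schwarz,
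$$1\le2\,\mathbb E_0[\sqrt\Lambda\,\mathbf 1_F]+2\,\mathbb E_0[\sqrt\Lambda\,\mathbf 1_{F^c}]\le2\sqrt p+\frac12 .$$
Thus $p\ge1/16$. ■

Any learner can be made to end with "yes" by querying the row it has identified, and this adds no counterexample. So Lemma 6 also bounds the number of queries needed for identification.

**Theorem 7** *For every family $\Pi$ and every $n\ge2$, $R_\Pi(n)\ge\min(s(\Pi),n)/2048$.*

**Proof** Let $\sigma=\min(s(\Pi),n)$. If $\sigma\le2048$, use any space with two rows, which requires one query. Otherwise take as rows the indicators of the sets in a hidden identity of size $\sigma$, and apply Lemma 6. ■

## 4. Contracting rows

Against a $\Pi$-teacher, a counterexample may eliminate a single row and still be strong evidence against many others. We therefore give the rows weights, and look for queries that increase the weight of the target.

**Definition 8** *A function $f:[m]\to[0,\infty)$ is **safe** for $D$ if $\mathbb E_{k\sim P}\ln f(k)\ge0$ for every $P\in\mathcal P(D)$. Let $w$ be a distribution on rows with support $V$. A row $h\in V$ is **$\rho$-contracting** for $w$ if there are multipliers $f_t$ for $t\in V\setminus\{h\}$, with $f_t$ safe for $\Delta(h,t)$, such that*
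$$\sum_{t\in V\setminus\{h\}}w(t)f_t(k)\le\rho\quad\text{for every column }k.\tag{4}$$

Setting $f_t$ to zero outside $\Delta(h,t)$ preserves both conditions. Our main structural result is that a contracting row can fail to exist only because of a large hidden identity.

**Theorem 9** *Let $s=s(\Pi)$ and $\varepsilon=1/(64(s+1))$. For every concept space and every $w$, some row is $(1-\varepsilon)$-contracting.*

**Proof** Suppose not. We construct a hidden identity of size $s+1$.

*Step 1: each row has a nearly uninformative answer distribution.* Fix $h\in V$. The vectors $g=\sum_{t\ne h}w(t)f_t$ with all $f_t$ safe form a nonempty convex set. By assumption it is disjoint from $\{g\in\mathbb R^m:\max_kg(k)\le1-\varepsilon\}$. A separating hyperplane has a nonnegative normal, so some distribution $Q$ satisfies $\langle Q,g\rangle\ge1-\varepsilon$ for all such vectors $g$. Mixing in the uniform distribution with weight $\varepsilon$ gives a strictly positive distribution $Q^h$ with
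$$\langle Q^h,g\rangle\ge1-2\varepsilon.\tag{5}$$

For $t\in V\setminus\{h\}$, let $P^{ht}$ maximize $\alpha(\cdot,Q^h)$ over the compact convex set $\mathcal P(\Delta(h,t))$, and let $\alpha_{ht}>0$ be the maximum. We claim that
$$f_t(k)=\alpha_{ht}\sqrt{P^{ht}(k)/Q^h(k)}$$
is safe. For $P\in\mathcal P(\Delta(h,t))$, the right derivative of $\alpha((1-\theta)P^{ht}+\theta P,Q^h)$ at $\theta=0$ is at most 0. It would be $+\infty$ if $P$ gave mass to a column where $P^{ht}$ vanishes, so this does not happen. The derivative therefore equals
$$\frac12\Big(\mathbb E_{k\sim P}\sqrt{Q^h(k)/P^{ht}(k)}-\alpha_{ht}\Big).$$
Hence $\mathbb E_P[1/f_t]\le1$, and the claim follows from Jensen's inequality.

Note that $\langle Q^h,f_t\rangle=\alpha_{ht}^2$. Put $e(h,t)=1-\alpha_{ht}^2$ and $e(h,h)=1$. Then (5) gives
$$\sum_{t\in V}w(t)e(h,t)\le2\varepsilon\quad\text{for every }h\in V.$$

*Step 2: sampling yields disjoint sets.* Draw $2(s+1)\ge4$ rows $h_a$ independently from $w$. For each index $a$, the sum $\sum_{b\ne a}e(h_a,h_b)$ has mean at most $4\varepsilon(s+1)=1/16$. Call $a$ *good* if this sum is at most $1/8$. Each index is good with probability at least $1/2$, so we may fix an outcome with at least $s+1$ good indices. If $a$ is good, then $h_b\ne h_a$ for all $b\ne a$.

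Define $A_a=\bigcap_{b\ne a}\Delta(h_a,h_b)$, where $b$ ranges over all sampled indices. These sets are disjoint. A column in $A_a\cap A_b$ would give pairwise different boolean values to $h_a$, $h_b$ and any third sampled row. For good $a$, inequality (3) and a union bound give $Q^{h_a}(A_a)\ge7/8$. In particular, $A_a$ is nonempty.

*Step 3: conditioning preserves closeness.* Fix a good $a$ and write $Q=Q^{h_a}$. For good $b\ne a$, write $P_b=P^{h_ah_b}$ and define the vectors
$$y_b=\sqrt{P_b}\;\mathbf 1_{A_a\cup A_b},\qquad z=\sqrt Q\;\mathbf 1_{A_a}.$$
Applying (2) to the columns of $A_b$, and using $1-\alpha\le1-\alpha^2$, we get
$$\|y_b-z\|^2\le4H^2(P_b,Q)+2Q(A_b)\le4e(h_a,h_b)+2Q(A_b).$$
The sets $A_b$ with $b\neq a$ have total $Q$-mass at most $1/8$. Thus $\sum_b\|y_b-z\|^2\le3/4$, whereas $\|z\|^2\ge7/8$. In particular, $y_b\ne0$.

Put $Q_a=Q(\cdot\mid A_a)$ and $P_{ab}=P_b(\cdot\mid A_a\cup A_b)$. Since $A_a\cup A_b\subseteq\Delta(h_a,h_b)$, property (1) gives $P_{ab}\in\mathcal P(A_a\cup A_b)$. If $\varphi\in[0,\pi/2]$ is the angle between $y_b$ and $z$, then
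$$H^2(P_{ab},Q_a)=1-\cos\varphi\le\sin^2\varphi\le\frac{\|y_b-z\|^2}{\|z\|^2}.$$
The sum over good $b\ne a$ is at most $6/7$. So the good indices form a hidden identity of size at least $s+1$, a contradiction. ■

For stratified and ranked families we can find contracting rows explicitly. Both constructions use the following observation.

**Lemma 10** *Given $L$ real functions $g_j$ on $V$, some $h\in V$ satisfies $w\{t:g_j(t)\ge g_j(h)\}\ge1/L$ for all $j$.*

**Proof** Suppose some rows fail the condition for $j$, and let $h_0$ minimize $g_j$ among them. They all lie in $\{t:g_j(t)\ge g_j(h_0)\}$, which has weight less than $1/L$. So the rows that fail for some $j$ have total weight less than 1. ■

In each column $k$, call the value of smaller total weight *minor*, breaking ties arbitrarily, and let $q(k)\le1/2$ be its weight. A row is minor at $k$ if it has that value. Below, all multipliers are zero outside $\Delta(h,t)$ and positive on it, so by linearity it suffices to check safety for the conditionals of members of $\Pi$.

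**Theorem 11** *Let $\Pi$ be $r$-stratified and let $\beta=1/r$. If $\rho\ge1/2$ and $\rho(\rho-1+\beta)\ge\beta^2/4$, then every $w$ has a $\rho$-contracting row.*

**Proof** Columns with $q(k)=0$ are constant on $V$ and can be ignored. For the others put $\lambda(k)=\rho/q(k)\ge1$. Let $\mu_t(k)$ be 1 if $t$ is minor at $k$ and 0 otherwise, and define the scores
$$S_j(t)=\sum_{k\in X_j}\pi(k)\mu_t(k)\ln\lambda(k).$$
By Lemma 10, there is a row $h$ such that each set $B_j=\{t\in V:S_j(t)\ge S_j(h)\}$ has weight at least $\beta$. For $k\in\Delta(h,t)\cap X_j$, let
$$f_t(k)=\begin{cases}\lambda(k)^{\mu_t(k)-\mu_h(k)}&\text{if }t\in B_j,\\1&\text{otherwise.}\end{cases}$$
The sum of $\pi(k)\ln f_t(k)$ over $\Delta(h,t)\cap X_j$ equals $S_j(t)-S_j(h)\ge0$ if $t\in B_j$, and equals 0 otherwise. Hence $f_t$ is safe.

To check (4), fix $k\in X_j$ and write $q=q(k)$. If $h$ is not minor at $k$, the rows disagreeing with $h$ have weight $q$, so the sum is at most $q\lambda(k)=\rho$.

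If $h$ is minor at $k$, the rows disagreeing with $h$ have weight $1-q$. At least $\beta-q$ of this weight lies in $B_j$ and is multiplied by $q/\rho\le1$. So the sum is at most
$$1-q-(\beta-q)\Big(1-\frac q\rho\Big)=1-\beta+\frac{q(\beta-q)}\rho\le1-\beta+\frac{\beta^2}{4\rho}\le\rho.\qquad■$$

**Theorem 12** *Let $\Pi$ be $r$-ranked with chain lengths $m_j$. Put $L=\sum_j(1+\lfloor\log m_j\rfloor)$ and $\eta=1/(8L)$. Then every $w$ has a $(1-\eta)$-contracting row.*

**Proof** Call column $k$ *rare* if $q(k)\le\eta$, and let $M(t)$ be the set of rare columns at which $t$ is minor. For $0\le i\le\lfloor\log m_j\rfloor$, let $p_{ji}(t)$ be the position of the $2^i$-th element of $M(t)$ within chain $j$, or $m+1$ if there is none. Lemma 10, applied to the functions $-p_{ji}$, gives a row $h$ with
$$w\{t:p_{ji}(t)\le p_{ji}(h)\}\ge8\eta\quad\text{for all }j,i.\tag{6}$$

For $k\in M(h)$, let $I_k$ be the initial segment of its chain that ends at $k$, and let $N_k=|M(h)\cap I_k|$. Say that $t$ is *ahead at $k$* if
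$$|(M(t)\setminus M(h))\cap I_k|\ge N_k/4.$$
We claim that the rows ahead at $k$ have weight at least $4\eta$. Choose $i$ with $2^i\le N_k<2^{i+1}$. By (6), rows of weight at least $8\eta$ satisfy $|M(t)\cap I_k|>N_k/2$. The $w$-mean of $|M(t)\cap M(h)\cap I_k|$ is at most $\eta N_k$, so this quantity exceeds $N_k/4$ on weight at most $4\eta$. The claim follows.

For $k\in\Delta(h,t)$, let
$$f_t(k)=\begin{cases}4&\text{if }k\in M(t),\\3/4&\text{if }k\in M(h)\text{ and }t\text{ is ahead at }k,\\1&\text{otherwise.}\end{cases}$$
If $k$ is not rare, the sum in (4) is at most $1-q(k)\le1-\eta$. If $k$ is rare and $k\notin M(h)$, it is at most $4\eta\le1-\eta$. If $k\in M(h)$, the claim shows that it is at most $1-(4\eta)/4$.

For safety, let $I$ be an initial segment of a chain. We show that the product of $f_t$ over $I\cap\Delta(h,t)$ is at least 1. This is clear if no factor is $3/4$. Otherwise let $k$ be the last column in $I$ with that factor. At most $N_k$ factors equal $3/4$. Since $t$ is ahead at $k$, at least $N_k/4$ factors equal 4. The product is therefore at least $(3\sqrt2/4)^{N_k}\ge1$. ■

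## 5. The Reweighting learning algorithm

The Reweighting algorithm starts with uniform weights $w$ and repeats the following steps until the target is identified.

1. Query a $\rho$-contracting row $h$, with multipliers $f_t$ that vanish outside $\Delta(h,t)$.
2. On counterexample $k$, set $w(h)=0$, multiply every other positive weight $w(t)$ by $f_t(k)$, and normalize.

**Lemma 13** *If every $w$ has a $\rho$-contracting row, where $\rho<1$, then the algorithm makes at most $n$ queries and receives at most $\ln n/\ln(1/\rho)$ counterexamples in expectation.*

**Proof** Let $t$ be the target. Safety implies that $f_t(k)>0$ almost surely, so $w(t)$ stays positive. Each counterexample removes the queried row from the support, so there are at most $n$ queries.

By (4), the normalizing constant is at most $\rho$. Thus a counterexample $k$ increases $\ln w(t)$ by at least $\ln f_t(k)+\ln(1/\rho)$. By safety, the conditional mean of this increase is at least $\ln(1/\rho)$, whichever distribution the teacher chooses. Since $\ln w(t)$ starts at $-\ln n$ and never exceeds 0, summing over the rounds proves the bound. ■

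**Theorem 14** *For every $n\ge1$ the following hold.*

*(a) For every family, $T_\Pi(n)\le1+64(s(\Pi)+1)\ln n$.*

*(b) For every $r$-stratified family, $T_\Pi(n)\le r\log n$. If $r\ge2$, then also $T_\Pi(n)\le1+r\ln n$.*

*(c) For every $r$-ranked family, $T_\Pi(n)\le1+8r\log(2m/r)\ln n$.*

**Proof** At most one query is answered "yes", and $\ln(1/(1-x))\ge x$. So (a) follows from Lemma 13 and Theorem 9. Part (c) follows in the same way from Theorem 12, because $L\le r\log(2m/r)$ by concavity.

For (b) with $r\ge2$, take $\rho=e^{-\beta}$ in Theorem 11. As $\beta\le1/2$, we have $\rho\ge3/5$ and
$$\rho-1+\beta\ge\frac{\beta^2}2-\frac{\beta^3}6\ge\frac{5\beta^2}{12}.$$
The hypothesis of Theorem 11 holds, and the cost is at most $1+r\ln n$. This is at most $r\log n$ for $n\ge4$. For $n=2,3$ the cost is at most $n\le2\log n$, and for $n=1$ no query is made.

For $r=1$, take $\rho=1/2$. Then $B_0=V$, so all surviving rows receive the same multiplier and $w$ remains uniform on the consistent rows. Whenever a query is made, $w(t)\le1/2$. Regard a "yes" as raising $w(t)$ to 1. Then every query increases $\ln w(t)$ by at least $\ln2$ in expectation, and the cost is at most $\log n$. ■

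For example, consider binary automata with $z$ states, and take as examples the strings of length less than $2z$. Then $\log n=O(z\log z)$. By (b), $O(z^2\log z)$ proper queries suffice when the teacher picks a length adversarially and returns a uniformly random counterexample of that length. By (c), the same bound holds for any teacher whose probabilities are nonincreasing in a known order on strings.

In (b) and (c), each query takes a number of arithmetic operations polynomial in $n$ and $m$. We do not claim a running time polynomial in $\log n$.

## 6. The exact value for one distribution

Let $G$ be the piecewise linear function on $[1,4]$ through $(1,0)$, $(2,1)$ and $(4,7/4)$. Extend it by
$$G(x)=1+\Big(1-\frac1x\Big)G\Big(\frac x2\Big)\qquad(x>4).$$

**Lemma 15** *The function $G$ is concave and nondecreasing, and $G(x)<\log x$ for $x>2$. For every integer $n\ge2$, $G(n)\ge1+(1-1/n)G(n/2)$.*

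**Proof** The function is continuous, and smooth between consecutive powers of two. Its slope drops from 1 to $3/8$ at $x=2$, and from $3/8$ to $13/64$ at $x=4$. At each later power of two, the jump in slope is a positive multiple of the preceding jump.

At other points $x>4$, with $y=x/2$,
$$G''(x)=-\frac{2\,(G(y)-yG'(y))}{x^3}+\frac14\Big(1-\frac1x\Big)G''(y).$$
The quantity $G(y)-yG'(y)$ equals $1/4$ on $(2,4)$, and is nondecreasing on any interval where $G$ is concave. Concavity follows by induction over the intervals $[2^j,2^{j+1}]$. A nonnegative concave function on $[1,\infty)$ is nondecreasing.

The bound $G(x)<\log x$ holds on $(2,4]$ and is preserved by the recurrence. The last assertion is an equality unless $n=3$, where it reads $11/8\ge4/3$. ■

**Theorem 16** *For every positive distribution $\pi$, $R_{\{\pi\}}(n)\le G(n)$. For every $d\ge1$, there is a concept space with $n=2^d$ rows on which, under the uniform distribution, every randomized learner has cost at least $G(n)$.*

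**Proof** We prove the upper bound by induction on the number $n$ of consistent rows, the case $n=1$ being trivial. Let $n_{tk}$ count the consistent rows that agree with $t$ in column $k$. For consistent rows, put $K(t,t)=0$ and
$$K(h,t)=\mathbb E_{k\sim\pi(\cdot\mid\Delta(h,t))}G(n_{tk})\qquad(h\ne t).$$
By induction, $K(h,t)$ bounds the expected cost remaining after query $h$ when the target is $t$.

On $\Delta(h,t)$ we have $n_{hk}+n_{tk}=n$, so concavity gives $K(h,t)+K(t,h)\le2G(n/2)$. Hence every distribution $p$ on the consistent rows satisfies
$$\sum_{h,t}p(h)p(t)K(h,t)\le\Big(1-\sum_tp(t)^2\Big)G(n/2)\le\Big(1-\frac1n\Big)G(n/2)\le G(n)-1.$$
By the minimax theorem, some random choice of $h$ has $\mathbb E\,K(h,t)\le G(n)-1$ for every $t$. This completes the induction.

For the lower bound, index the rows by $t\in\mathbb F_2^d$ and the columns by nonzero $k\in\mathbb F_2^d$, with $C_{tk}=\langle t,k\rangle$. Draw the target uniformly. All sets $\Delta(h,t)$ with $h\ne t$ have the same size, so the target remains uniform on the consistent rows.

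After $j<d$ counterexamples, these rows form an affine space of size at least $2^{d-j}\ge2$. Another query is then needed, and it is correct with probability at most $2^{j-d}$. The expected number of queries is at least
$$\sum_{i=0}^{d-1}\ \prod_{j<i}(1-2^{j-d})=G(2^d).\qquad■$$

The sequence $G(2^d)$ already appears in Angluin and Dohrn (2017, Theorem 12), as a lower bound for the space of all $d$-bit vectors. That argument needs the parity space used here. On the space of all vectors the target does not remain uniform, and a learner that starts at a random vector and corrects one bit per counterexample has cost at most $d/2+1$.

## 7. Tightness and comparison with the Littlestone dimension

Suppose each stratum is ordered. A *first-disagreement teacher* picks a stratum that meets $\Delta(h,t)$ and returns the first column of $\Delta(h,t)$ in it.

**Lemma 17** *Suppose that on a space with $n\ge2$ rows, every deterministic (or every randomized) learner has cost at least $B$ against first-disagreement teachers. Then it has cost at least $B/3$ for some stratified family with the same strata.*

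**Proof** We may assume $B\ge1$. Let $\pi$ decrease so quickly along each stratum that the first element of any subset carries all but a fraction $1/(12n^2)$ of that subset's mass.

Take a learner of cost $T$ for this family, and switch it to exhaustive search after $n$ queries. It now has cost at most $2T$ and makes at most $2n$ queries. A $\Pi$-teacher can reproduce the run of any first-disagreement teacher except with probability $2n/(12n^2)$. Hence $B\le2T+1/3$, and $T\ge B/3$. ■

With two strata, $\log n$ already cannot be replaced by the Littlestone dimension.

**Theorem 18** *For every $n\geq 2$, there are a concept space with $n$ rows and Littlestone dimension 1, and a 2-stratified family, for which every randomized learner has cost $\Omega(\log n)$.*

**Proof** Place two copies of the identity matrix side by side. The concepts are disjoint, so the Littlestone dimension is 1. Make each copy a stratum, and order the first increasingly and the second decreasingly.

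A first-disagreement teacher can return column $h$ of the first copy when $h<t$, and column $h$ of the second when $h>t$. This reduces learning to comparison search, which takes $\Omega(\log n)$ expected queries for a uniform target. Apply Lemma 17. ■

**Theorem 19** *Let $u\ge64$, $d\ge1$ and $n=u^d$. Then $R_\Pi(n)=\Omega(du)$ for the 1-ranked family on $m=d(2^u-1)$ columns, and also for some $u$-stratified family.*

For $d\le2^u$, the first bound is $\Omega(\log n\log m/\log\log m)$. With $r=u$, the second is $\Omega(r\log n/\log r)$.

**Proof** Take $d$ consecutive copies of the columns in Lemma 5(b). The rows are the vectors $t\in[u]^d$, and row $t$ contains block $A_{t_i}$ in copy $i$. Draw $t$ uniformly. The teacher finds the first $i$ with $h_i\ne t_i$ and answers from $P_{h_it_i}$ in copy $i$. This distribution is nonincreasing on $\Delta(h,t)$.

Fix $i$. A learner for the product that continues until "yes" yields a learner for one copy. The latter draws the other coordinates of $t$ itself, and answers those queries that are wrong in some coordinate before $i$. For every other query it forwards $h_i$, stopping at the first "yes". By Lemma 6, copy $i$ supplies at least $\lfloor u/64\rfloor/16$ counterexamples in expectation. Now sum over $i$.

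For the stratified case, use one column $(i,a)$ in place of each block, with $P_{ab}=Q_a$ the point mass at $a$. Stratum $a$ consists of the columns $(i,a)$, ordered by $i$. The teacher just described is then a first-disagreement teacher, and Lemma 17 applies. ■

For deterministic learners the loss of $\log r$ can be removed.

**Theorem 20** *There is a constant $c>0$ such that, for all sufficiently large $r$ and all $n$ with $r^2\le n\le2^{cr}$, some $r$-stratified family has $T_\Pi(n)\ge cr\log n$.*

**Proof** Let $u$ be the largest multiple of 16 with $17\cdot2^{544}u<r$, so that $u=\Theta(r)$. Put $D=1+\lfloor\log_8(n/u)\rfloor$. For small enough $c$, we have $(\log n)/6\le D\le u$.

Take a tree of depth $D$ whose root has $u$ children and whose other internal nodes have 8 children. The rows are its leaves, of which there are at most $n$. The columns are its non-root nodes, and a row contains the nodes on its path. We color the columns with $r$ colors, which define the strata, and order each stratum breadth-first.

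*The coloring.* For an ancestor-closed set $A$ of at most $2u$ non-root nodes, let $W(A)$ consist of the children of the root and of the nodes in $A$. Then $A\subseteq W(A)$ and $|W(A)|\le17u$. There are at most $2^{17u}$ such sets $A$, since $A$ is specified by one bit per node of $W(A)$ in breadth-first order.

Give the children of the root distinct colors, and color all other nodes independently and uniformly. The probability that at least $u/16$ nodes of a given $W(A)$ repeat the color of an earlier node of $W(A)$ is at most $2^{17u}(17u/r)^{u/16}<2^{-17u}$. So we may fix a coloring such that, in every $W(A)$, at most $u/8$ nodes share their color with another node of $W(A)$.

*The invariant.* For a set $F$ of nodes, let $A(F)$ consist of $F$ and its non-root ancestors. At the start of stage $i=1,\dots,D$, an adversary holds a set $F$ of $u$ nodes at depth $i$, with $|A(F)|\le3u$. It also maintains the following property.

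> $(*)$ If $v$ has depth at most $i$ and its parent is the root or lies in $A(F)$, then no other node of $A(F)$ at the same or a smaller depth has the color of $v$.

Initially $F$ consists of the children of the root. Property $(*)$ is preserved when $F$ shrinks.

*One stage.* The adversary answers $u/2$ queries. Given $h$, it first deletes from $F$ the node on the path of $h$, if there is one. It then returns the first node $v$ on that path that lies outside $A(F)$.

Let $t$ be any leaf below $F$. Then $v\in\Delta(h,t)$, and every other node of $\Delta(h,t)$ that is no deeper than $v$ lies in $A(F)$. By $(*)$, $v$ is the first disagreement in its stratum.

*Passing to the next stage.* If $i<D$, keep $u/2$ surviving nodes and split them into a left half and a right half. The two halves have at most $D$ ancestors in common. So one half $F'$ satisfies $|A(F')|\le(3u+D)/2\le2u$.

Of the $u/4$ nodes in $F'$, at least $u/8$ have only children whose colors are unique in $W(A(F'))$. Choose $u/8$ such nodes, and let their $u$ children be the new $F$. Then $|A(F)|\le3u$. Property $(*)$ holds at depth $i+1$ by uniqueness of the colors, and is inherited at smaller depths.

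After stage $D$, at least $u/2\geq 2$ leaves remain. For each of them, all $Du/2$ answers are those of a first-disagreement teacher. So every deterministic learner has cost at least $Du/2\ge(u\log n)/12$ against such teachers, and Lemma 17 completes the proof. ■

Finally, we relate this bound to the hiding number.

**Lemma 21** *Every $r$-stratified family has $s(\Pi)\le33r$.*

**Proof** Take a hidden identity of size $s\ge7$. Apply Lemma 10 with uniform weights to the functions $g_j(b)=\pi(A_b\cap X_j)$. This gives an index $a$ such that, for each $j$, at least $s/r-1$ indices $b\ne a$ have $g_j(b)\ge g_j(a)$.

For $b\ne a$, let $Y_b$ be the union of the sets $A_a\cap X_j$ over those $j$ with $g_j(b)\ge g_j(a)$. Every $P\in\mathcal P(A_a\cup A_b)$ satisfies $P(Y_b)\le P(A_b)$. Using (2) twice,
$$Q_a(Y_b)\le4Q_a(A_b)+12H^2(P_{ab},Q_a).$$
Summing over $b\ne a$ gives $(s/r-1)\,Q_a(A_a)\le16$.

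By (3), $Q_a(A_a)+Q_a(A_b)\ge1-2H^2(P_{ab},Q_a)$. Summing again gives $(s-1)Q_a(A_a)\ge s-4$, so $Q_a(A_a)\ge1/2$. Hence $s\le33r$. ■

Thus neither general bound on $T_\Pi(n)$ can be improved by more than a constant factor. Theorem 20 and Lemma 21 give families with $T_\Pi(n)=\Omega(s\log n)$. At the other end, the family of all point masses has $s=m$ and $T_\Pi(n)\le\min(m,n)$, because each counterexample to a consistent query reveals a new column and eliminates a row.

## 8. Discussion

The logarithmic query bound for random counterexamples does not require a known distribution. For every family, the worst-case cost is determined up to a factor $O(\log n)$ by the largest identity matrix that the family can hide. Unknown weights on $r$ strata multiply the bound by $r$, and knowing only the ranking of the examples multiplies it by $O(\log m)$.

Two gaps remain. For randomized learners with $r$ strata, the worst-case cost lies between $\Omega(r\log n/\log r)$ and $r\log n$, and we do not know whether randomization saves the factor $\log r$. For a known ranking, our upper and lower bounds differ by a factor of $\log\log m$.
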